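# A SIGN TEST THAT GENERICALLY REMOVES FALSE CONVERGENCE OF THE GAUSS–NEWTON ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithm 2 of Lam and McPherson discards each component of the Gauss–Newton direction that does not point downhill, and gives each remaining component its own step length. We ask whether this sign test prevents convergence to nonstationary points at which the Jacobian is singular. Our answers require no rank condition. For a $C^2$ system with more equations than unknowns, after almost every affine perturbation, all limit points are stationary from every starting point, even with one backtracking step length. For a $C^2$ system of any shape, after an arbitrarily small random perturbation, the same is true of bounded runs from almost every starting point when the separate step lengths are optimal. A single optimal step length does not have this property for square systems in three or more unknowns. Finally, a sign test in a Parseval frame, with backtracking, succeeds for every $C^1$ system and every start if and only if the frame permits real phase retrieval.

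## I. INTRODUCTION

We are concerned with the system

$$f(x)=b, \qquad (1)$$

where $f:R^n\to R^m$ is a $C^1$ map with Jacobian matrix $J(x)$. Lam and McPherson [1] attack (1) by searching along

$$p(x)=-[J^T(x)\,R\,J(x)]^{\dagger}J^T(x)\,R\,[f(x)-b], \qquad (2)$$

where $R$ is symmetric positive definite and $\dagger$ denotes the Moore–Penrose inverse. Their Algorithm 1 is a line search along $p$. Their Algorithm 2 first applies a *sign test*: a component of $p$ is kept only if its sign is opposite to that of the corresponding component of the gradient of the least squares error. The scalar step length is then replaced by a diagonal matrix. The evidence offered in [1] for this modification is one numerical example.

Although $p$ points downhill, a line search along it may converge to a point where the gradient is not zero. This *false convergence* was exhibited by Powell [2] and analyzed by Byrd, Marazzi and Nocedal [3]; see also [4]. The standard convergence theorem excludes it by keeping the singular values of $J$ away from zero [5, Chapter 10]. The usual remedies bend the step toward the gradient [2] or alter the small singular values [6]. Algorithm 2 does no such regularization, and we ask whether its sign test is a remedy all the same.

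The test has since reappeared in orthant-wise quasi-Newton methods [7] and in cautious optimizers [8]. There it acts on quasi-Newton and momentum directions, and we know of no study of its effect at a singular Jacobian. With optimal step lengths, Algorithm 2 is also a block coordinate minimization. The usual theory of such methods does not apply, since the test may exclude a variable forever. Even cyclic minimization can fail on nonconvex functions [9].

In Section II we show that the test confines false convergence to special singular points, which we call traps. Almost every overdetermined system has no traps (Theorem 2). Square systems can have traps that survive perturbation, but Algorithm 2 with optimal steps almost surely misses them (Theorem 3). In Section III we show that a scalar step length does not miss them (Theorem 4), and that neither exception in Theorem 3 can be removed. We then determine which redundant sign tests need no exceptions at all (Theorem 5).

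Replacing $f$ by $R^{1/2}(f-b)$, we take $R=I$ and $b=0$.¹ Norms are Euclidean, "null" means of Lebesgue measure zero, and

$$e\triangleq\tfrac12\|f\|^2,\qquad g\triangleq\nabla e=J^Tf,\qquad p=-J^\dagger f .$$

A point is *stationary* if $g=0$ there. The letters $c$ and $C$ denote positive constants whose values may change.

## II. THE SIGN-TESTED ITERATION

We first state the iteration and locate its possible false limits. We then treat the case $m>n$, and finally the case of arbitrary $m$ and $n$.

### II.1 The Algorithm

Call the index $i$ *active* at $x$ if $p_i(x)g_i(x)<0$, and let $A(x)$ be the set of active indices. Let $d(x)$ be $p(x)$ with its inactive components set to zero. Since $-Jp$ is the orthogonal projection of $f$ onto the range of $J$, we have $g=-J^TJp$. Hence, when $g\ne0$,

$$-g^Td\;\ge\;-g^Tp=\|Jp\|^2\;\ge\;\|g\|^2/\|J\|^2,\qquad \|Jp\|\le\|f\| . \qquad (3)$$

**Algorithm**

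Step 1: Choose $x^0$ and set $k=0$.

Step 2: If $g(x^k)=0$, stop. Otherwise compute $p$, $A$ and $d$ at $x^k$.

Step 3: Obtain $x^{k+1}$ by one of the following rules, fixed in advance.

- *Rule B (backtracking).* Fix $\rho,\sigma\in(0,1)$. Let $x^{k+1}=x^k+sd$, where $s$ is the first of $1,\rho,\rho^2,\ldots$ for which
$$e(x^k+sd)\le e(x^k)+\sigma s\,g^Td. \qquad (4)$$
- *Rule L (exact line search).* Let $x^{k+1}$ minimize $e$ among the points $x^k+sd$, $s>0$.
- *Rule D (optimal diagonal step).* Let $x^{k+1}$ minimize $e$ among the points $x^k+Sp$, where $S$ is diagonal and $s_{ii}=0$ for $i\notin A$.

Step 4: Increase $k$ by one and return to Step 2.

All three rules are instances of Algorithm 2 of [1], and Rule D is its optimal step, equation (69) there.² Since $p_i\neq0$ for $i\in A$, Rule D minimizes $e$ over the active variables.

A *run* is any sequence so generated, with any choice among minimizers. A run that stops is regarded as constant thereafter. By (3), every step strictly reduces $e$. If $\|f(x)\|\to\infty$ as $\|x\|\to\infty$, then the minimizers exist and all runs are bounded.

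### II.2 Location of the False Limits

We call $x$ a *trap* if $g(x)\ne0$, the rank of $J(x)$ is less than $\min(m,n)$, and there is a vector $v\ne0$ with

$$J(x)v=0,\qquad v_i\,g_i(x)=0\quad(i=1,\ldots,n). \qquad (5)$$

Every null vector of $J$ is orthogonal to $g$. At a trap, this inner product must vanish term by term.

**Lemma 1**

If $\bar x$ is neither stationary nor a trap, then there is $c>0$ such that, near $\bar x$,

$$-g^Td\ge c\quad\text{and}\quad -g^Td\ge c\|d\|.$$

Proof: The first inequality follows from (3). If the second fails, there is a sequence tending to $\bar x$ along which $g^Td/\|d\|\to0$. Along this sequence $\|p\|\ge\|d\|\to\infty$. The generalized inverse is continuous at matrices of maximal rank, so $J(\bar x)$ does not have maximal rank.

Let $v$ be a limit point of $p/\|p\|$. Since $\|Jp\|\le\|f\|$, we have $J(\bar x)v=0$. Furthermore,

$$\sum_i|g_ip_i|=-2g^Td+g^Tp\le-2g^Td .$$

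Dividing by $\|p\|$ and passing to the limit gives $v_ig_i(\bar x)=0$ for all $i$. Thus $\bar x$ is a trap, a contradiction. Q.E.D.

**Theorem 1**

Under each of the three rules, every limit point of a run is stationary or is a trap.

Proof: We use the standard backtracking argument [5]. Suppose $\bar x$ is neither. Choose $\tau>0$ so that, on the ball of radius $2\tau$ about $\bar x$, Lemma 1 holds and any two values of $g$ differ by at most $(1-\sigma)c$. If $\|x^k-\bar x\|<\tau$ and $s\|d\|\le\tau$, then

$$e(x^k+sd)-e(x^k)\le s\,g^Td+(1-\sigma)cs\|d\|\le\sigma s\,g^Td .$$

So Rule B accepts either $s=1$ or a step with $s\|d\|>\rho\tau$. In both cases $e$ falls by at least $\sigma c\min(1,\rho\tau)$. Rules L and D do at least as well. Since $e\ge0$, only finitely many iterates lie within $\tau$ of $\bar x$. Q.E.D.

We next measure how rare traps are. The *jet* of $f$ at $x$ is the pair $(f(x),J(x))$. It lies in the space $\mathcal J$ of pairs $(r,Y)\in R^m\times R^{m\times n}$, which has dimension $N\triangleq m(n+1)$. Define

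$$T_0\triangleq\{(r,Y):\ Yv=0\text{ and }v_i(Y^Tr)_i=0\text{ for all }i,\text{ for some }v\ne0\},$$

$$T\triangleq\{(r,Y)\in T_0:\ Y^Tr\ne0,\ \operatorname{rank}Y<\min(m,n)\},$$

$$Z\triangleq\{(r,Y):\ r\ne0,\ Y^Tr=0\}.$$

Thus $T$ consists of the jets of traps, and $Z$ of the jets of stationary points that are not solutions.

These sets are semialgebraic, and we use three standard facts about such sets [10]. A semialgebraic set of dimension $\ell$ is a finite union of smooth manifolds of dimension at most $\ell$, so its image under a $C^1$ map into a space of larger dimension is null. A semialgebraic map does not raise dimension. The dimension of its domain is at most that of its image plus the largest dimension of a fiber.

**Lemma 2**

$\dim T_0\le N-m$ and $\dim(T\cup Z)\le N-n$.

Proof: The jets with $r=0$ form a set of dimension $N-m$. Let $(r,Y)\in T_0$ with $r\neq0$, and let $v$ have $\ell$ nonzero entries. The corresponding $\ell$ columns of $Y$ lie in $r^\perp$, and one of them is a combination of the others. Counting $r$, these other columns, the coefficients of the combination, and the remaining columns gives

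$$m+(\ell-1)(m-1)+(\ell-1)+(n-\ell)m=N-m$$

parameters. This proves the first bound, and also the bound for $T$ when $m\ge n$.

Let $m<n$. If $m=1$, then $T$ is empty. Otherwise, for $(r,Y)\in T$, all columns of $Y$ lie in some hyperplane $W$, and $W\ne r^\perp$. The choice of $W$ takes $m-1$ parameters, and the $\ell$ columns now lie in $W\cap r^\perp$. The count becomes

$$m+(m-1)+(\ell-1)(m-2)+(\ell-1)+(n-\ell)(m-1)=N-n .$$

Finally, in $Z$ all columns lie in $r^\perp$, so $\dim Z=m+n(m-1)=N-n$. Q.E.D.

### II.3 $m>n$

The rank deficient matrices have codimension $m-n+1$. When $n<m<2n$, therefore, a small perturbation cannot in general remove the singular points of $J$. It does remove the traps.

**Theorem 2**

Let $f$ be $C^2$ and $m>n$. For almost every $(M,b)\in R^{m\times n}\times R^m$, the following holds for the system $f(x)+Mx=b$ under each of the three rules. From every starting point, every limit point is stationary, and every bounded run satisfies $\sum_k\|g(x^k)\|^2<\infty$.

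Proof: If $f(x)+Mx-b$ has the jet $(r,Y)$ at $x$, then

$$M=Y-J(x),\qquad b=f(x)+Mx-r .$$

These equations define a $C^1$ map of $(x,r,Y)$ into a space of dimension $N$. By Lemma 2, $\dim(R^n\times T_0)\le N-(m-n)<N$, so the image of $R^n\times T_0$ is null. Take $(M,b)$ outside this image. The perturbed system has no traps, and Theorem 1 gives the first assertion.

Since no jet lies in $T_0$, the perturbed Jacobian also has rank $n$ at each stationary point. Near such a point, $\|d\|\le\|p\|\le C\|g\|$. Combining this with (3) and Lemma 1, we obtain on any compact set

$$-g^Td\ge c\|g\|^2,\qquad -g^Td\ge c\|g\|\,\|d\| .$$

Since $g$ is Lipschitz on bounded sets, there is $\tau>0$ such that (4) holds along a given bounded run whenever $s\|d\|\le\tau\|g\|$. As in Theorem 1, each step then reduces $e$ by at least $\sigma c\min(1,\rho\tau)\|g(x^k)\|^2$. Summing over $k$ completes the proof. Q.E.D.

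In particular, the conclusion holds for almost every overdetermined polynomial system of prescribed positive degrees.

### II.4 Arbitrary $m$ and $n$

For square systems, traps can persist under perturbation, as Lemma 5 will show. The reason Rule D still succeeds is that it can converge to a trap only by matching one of the trap's coordinates *exactly* after finitely many steps. To show that this is improbable, we need to perturb $f$ independently at several points.

Let $\theta(x)\triangleq(\tanh x_1,\ldots,\tanh x_n)$, fix $\varepsilon>0$, and set

$$f_\omega(x)\triangleq f(x)+\varepsilon\sum_\alpha\omega_\alpha\frac{\theta(x)^\alpha}{\alpha!}. \qquad (6)$$

The sum is over all multi-indices, and the $\omega_\alpha$ are independent and uniformly distributed on $[-1,1]^m$. The perturbation is analytic. It and its first two derivatives are bounded on $R^n$ by $C\varepsilon$.

Let $X\subset(R^n\times\mathcal J)^k$. We say that $k$ points *realize* $X$ if they are distinct and, together with the jets of $f_\omega$ at them, form an element of $X$. The next lemma is an elementary case of multijet transversality [11], in the measure theoretic spirit of [12].

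**Lemma 3**

Let $f$ be $C^2$ and let $X\subset(R^n\times\mathcal J)^k$ be semialgebraic.

(i) If $\dim X<kN$, then with probability one no tuple realizes $X$.

(ii) If $\dim X<kN+n$, then with probability one the first points of the tuples realizing $X$ form a null set.

Proof: Polynomials of degree less than $2k$ take arbitrary values and first derivatives at $k$ distinct points $\theta^1,\ldots,\theta^k$. To see this, multiply $\prod_{j\ne i}\|\theta-\theta^j\|^2$ by affine functions and sum over $i$.

Collect the $\omega_\alpha$ with $|\alpha|<2k$ in a vector $w\in R^\nu$, and fix the others. The map $\theta$ is a diffeomorphism onto its image. Hence the jets of $f_\omega$ at $k$ distinct points form a surjective affine function of $w$, whose coefficients are $C^1$ functions of the points.

Choose $kN$ entries of $w$. On the open set where the corresponding minor is nonzero, these entries are $C^1$ functions of the points, the jets, and the other $\nu-kN$ entries. It follows that the pairs (first point, $w$) for which $X$ is realized are covered by finitely many $C^1$ images of relatively open subsets of $X\times R^{\nu-kN}$.

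In case (i) this product has dimension less than $\nu$, so the vectors $w$ that occur form a null set. In case (ii) it has dimension less than $n+\nu$, so the pairs form a null set. The corresponding sets of $\omega$, and of pairs (first point, $\omega$), are countable unions of compact sets in the product topology, and hence measurable. Fubini's theorem gives both assertions. Q.E.D.

**Lemma 4**

For Rule L or Rule D and each $k\ge0$, there is a semialgebraic set $X_k\subset(R^n\times\mathcal J)^{k+1}$, independent of $f$, with

$$\dim X_k\le n+(k+1)N, \qquad (7)$$

which contains the points $x^0,\ldots,x^k$ and their jets whenever a run makes $k$ steps and $f(x^k)\ne0$.

Proof: Let $X_0=R^n\times\mathcal J$. It suffices to show that each step adds at most $N$ dimensions. Let $(r,Y)$, $r\ne0$, be the jet at the new point.

Under Rule D, suppose a given set of $\ell$ coordinates changes. The new point has $\ell$ free parameters. The corresponding components of $Y^Tr$ vanish, which leaves $N-\ell$ parameters for the jet. There are finitely many sets of coordinates.

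Under Rule L, the direction $d\ne0$ is a semialgebraic function of the previous jet. The new point has one free parameter, and the equation $r^TYd=0$ leaves $N-1$ for the jet. Q.E.D.

**Theorem 3**

Let $f:R^n\to R^m$ be $C^2$ and let $\varepsilon>0$. With probability one there is a null set $\mathcal N\subset R^n$ such that every bounded run of Rule D for $f_\omega$ with $x^0\notin\mathcal N$ either satisfies $f_\omega(x^k)\to0$ or converges to a stationary point.

Proof: We first exclude two kinds of coincidence.

The set $T\cup Z$ is invariant under positive scaling of $r$, and $r\ne0$ on it. Each of its slices $\|r\|=\text{const}$ therefore has dimension at most $N-n-1$. So the pairs of points and jets with both jets in $T\cup Z$ and equal $\|r\|$ form a set of dimension at most

$$2n+(N-n)+(N-n-1)<2N .$$

By Lemma 3(i), with probability one,

(a) $e$ takes distinct values at distinct points whose jets lie in $T\cup Z$.

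Next, for given $k$ and $i$, extend $X_k$ by a point $\bar x$ with $\bar x_i=x^k_i$ and a jet in $T$. By Lemma 2 and (7), the resulting set has dimension at most

$$n+(k+1)N+(n-1)+(N-n)<n+(k+2)N .$$

Apply Lemma 3(ii) and take the union over $k$ and $i$. With probability one there is a null set $\mathcal N$ such that

(b) if $x^0\notin\mathcal N$, no iterate $x^k$ shares a coordinate with a trap $\bar x$ satisfying $e(\bar x)<e(x^k)$.

The points involved are distinct, as Lemma 3 requires, because their values of $e$ are distinct.

Now consider a bounded run with $x^0\notin\mathcal N$ which does not stop and for which $e(x^k)\downarrow e^*>0$. By Theorem 1, all its limit points have jets in $T\cup Z$, and $e=e^*$ at each of them. By (a) there is only one, so the run converges to a point $\bar x$.

Suppose $\bar x$ is a trap, and choose $i$ with $g_i(\bar x)\ne0$. Near $\bar x$, a downhill move in the variable $x_i$ alone reduces $e$ by a fixed positive amount. Whenever $i$ is active, Rule D gains at least this much. Hence $i$ is active only finitely often, and $x^k_i$ is eventually constant. Thus $x_i^k=\bar x_i$ for large $k$, contradicting (b). Q.E.D.

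Theorems 1–3 remain true if the full step $x^k+p$ is accepted whenever it halves $\|f\|$. Such a step reduces $e$ by at least $3e/4$, which suffices wherever a decrease was needed above. In Lemma 4 it adds $N$ dimensions, since the new point is determined. This variant retains the quadratic convergence of (2) near a solution at which $J$ has rank $n$.

## III. LIMITS OF THE SIGN TEST

### III.1 A Persistent Trap

Let $m=n\ge3$ and $q\triangleq n-1$. Write $x=(y,z)$ with $y\in R^q$, and let $t\triangleq y_1+\cdots+y_q$. Consider the quadratic map

$$\begin{aligned}F_i&=y_i-y_{i+1}\qquad(1\le i<q),\\ F_q&=z+(1-\lambda)t^2+\mu tz,\\ F_n&=1+z+t^2.\end{aligned} \qquad (8)$$

Define the symmetric matrix $H$ by

$$y^THy=\sum_{i<q}(y_i-y_{i+1})^2+2t^2 .$$

It is positive definite, and all its entries are positive.

We say that a $C^2$ map $f$ is *within $\delta$* of $F$ if $f-F$ and its first two derivatives are bounded by $\delta$ on $R^n$. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly in such $f$, as $\delta$ and $\|x\|$ tend to zero.

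**Lemma 5**

Fix $\lambda$, let $\mu=1$, and let $f$ be within a sufficiently small $\delta$ of $F$. Then $f$ has a trap $\bar x=(\bar y,\bar z)=o(1)$, and there is a $C^1$ vector field $a$ such that, with

$$u_i\triangleq a_ig_i,\quad \Lambda\triangleq\sum_{i\le n}u_i,\quad G\triangleq\sum_{i\le q}u_i,\quad \xi\triangleq y-\bar y,\quad\eta\triangleq q(z-\bar z),$$

the following hold near the origin.

(i) If $\Lambda\ne0$, then $p=-2e\,a/\Lambda$, so that $A=\{i:u_i\Lambda>0\}$.

(ii) $a=(1,\ldots,1,0)+o(1)$ and $g_n=1+o(1)$. The Hessian of $e$ with respect to $y$ is $H+o(1)$, and the Jacobian of $(u_1,\ldots,u_q)$ is $[H\;\;0]+o(1)$.

(iii) $(u_1,\ldots,u_q)=H\xi+o(\|x-\bar x\|)$ and $\Lambda=\lambda G-\eta+o(\|x-\bar x\|)$.

Proof: The matrix $F'(0)$ has rank $n-1$ and null vector $(1,\ldots,1,0)$, and $F(0)$ is not in its range. Hence $\operatorname{adj}(F'(0))F(0)=\kappa(1,\ldots,1,0)$ with $\kappa\neq0$, where adj denotes the adjugate. Put $a\triangleq\operatorname{adj}(J)f/\kappa$. Then

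$$Ja=(\det J/\kappa)f,\qquad\Lambda=f^TJa=2e\det J/\kappa, \qquad (9)$$

which gives (i).

For $f=F$ we have $e=\frac12+z+z^2+\frac12y^THy+O(\|x\|^3)$. Up to terms $O(\|x\|^2)$, therefore, $(u_1,\ldots,u_q)=Hy$ and $G=2qt$. Subtract row $q$ from row $n$ in the first equation of (9), noting that $F_n-F_q=1+\lambda t^2-tz$. This gives

$$\Lambda=q(2\lambda t-z)+O(\|x\|^2)=\lambda G-qz+O(\|x\|^2).$$

Since $u_n=\Lambda-G$, the map $u$ vanishes at the origin and has a nonsingular derivative there.

For general $f$, the maps $a$, $g$ and $u$ are $C^1$ close to those of $F$ near the origin. This proves (ii). The inverse function theorem gives a zero $\bar x=o(1)$ of $u$, and expansion about $\bar x$ proves (iii). At $\bar x$ we have $\Lambda=0$, so $Ja=0$ by (9). Thus (5) holds with $v=a(\bar x)$, and $\bar x$ is a trap. Q.E.D.

### III.2 A Scalar Step Length Is Not Enough

Let $\lambda=3/2$ and $\mu=1$. Eliminating $z$ from the last two equations of (8) leaves a cubic in $t$. It follows that $F=0$ has a real solution and that $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. All runs for $F_\omega$ are therefore bounded, and Rule D succeeds in the sense of Theorem 3. Rule L does not.

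**Theorem 4**

Let $n\ge3$, $\lambda=3/2$, $\mu=1$, and let $\varepsilon>0$ be sufficiently small. With probability one, $F_\omega$ has a trap $\bar x$ and a nonempty open set $U$ such that Rule L converges to $\bar x$ from almost every $x^0\in U$. Along these runs, $c/k\le\|x^k-\bar x\|\le C/k$ for $k\ge1$, with constants depending on the run.

Proof: Let $f$ be within $\delta$ of $F$, and put $E\triangleq\xi^TH\xi$. Define

$$\Omega\triangleq\{x:\ 0<\eta<\delta,\ E<K\eta^2\},$$

where $K\ge1$ will be chosen below to depend only on $n$. We then take $\delta$ sufficiently small. On $\Omega$ we have $\|x-\bar x\|=O(\eta)$, and Lemma 5 gives

$$\Lambda=\tfrac32G-\eta+o(\eta),\qquad u_n=\tfrac12G-\eta+o(\eta). \qquad (10)$$

Call $x\in\Omega$ *high* if $G>5\eta/6$. Call it *low* if $G<\eta/6$ and $u_i<0$ for some $i\le q$. The high points form an open set $U$. It is nonempty, because $G=\eta+o(\eta)$ when all $\xi_i=\eta/(2q^2)$. We show that high and low points alternate.

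*The step.* By (10), $\Lambda>0$ at a high point. At a low point $\Lambda<0$ and $n$ is active. In both cases $A_0\triangleq A\setminus\{n\}$ is nonempty. Let $\chi\in R^q$ be its indicator vector, and put

$$\beta\triangleq-\operatorname{sign}\Lambda,\qquad h\triangleq\chi^TH\chi,\qquad P\triangleq\sum_{i\in A_0}|u_i| .$$

Let $w=|u_n|$ if $n\in A$, and $w=0$ otherwise. At a low point, $w\ge11\eta/12-o(\eta)$.

The search ray is $x+\beta s\,a_A$, $s>0$, where $a_A=(\chi,0)+o(1)$ is $a$ with its inactive components set to zero. Along the whole ray, (8) gives $f_n\ge1+s^2/2-o(1)$. Since $e(x)=\frac12+o(1)$, every minimizer has $s=o(1)$. The derivative of $e$ along the ray is exactly $-(P+w)$ at $s=0$, and its second derivative is $h+o(1)$ up to the minimizer. Hence

$$s=\frac{P+w}{h+o(1)}=O(\eta). \qquad (11)$$

Let primes denote values at the new point. Since $a_n=u_n/g_n$, we have $\eta'=\eta-qsw/g_n$. Therefore

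$$0\le\eta-\eta'\le C\eta^2,\qquad\text{and }\ \eta-\eta'\ge c\eta^2\ \text{ if $x$ is low}. \qquad (12)$$

*The new point lies in $\Omega$.* We have $\xi'=\xi+\beta s\chi+o(\eta)$ and $\chi^TH\xi=-\beta P+o(\eta)$. By (11),

$$E'=E-(P^2-w^2)/h+o(\eta^2). \qquad (13)$$

Let $Q$ be the sum of $|u_i|$ over the inactive $i\le q$. At a high point $P-Q=G>0$, and at a low point $Q-P=G<\eta/6$. In both cases $Q\le P+\eta$ and $|G|\le P+\eta$. By (10), $w\le P/2+2\eta$, so $w^2\le P^2/2+8\eta^2$. By Lemma 5(iii), $\|H\xi\|\le2P+2\eta$. Substituting these bounds in (13) yields

$$E'\le(1-c_0)E+C_0\eta^2,$$

where $c_0\in(0,1)$ and $C_0>0$ depend only on $n$. Choose $K>2C_0/c_0$. Then, for small $\delta$, (12) gives $\eta'>0$ and $E'<(K-C_0)\eta^2<K\eta'^2$. Thus $x'\in\Omega$.

*Alternation.* By Lemma 5(ii), for $i\le q$,

$$u_i'-u_i=\beta s\,[(H\chi)_i+o(1)].$$

Since $H$ has positive entries, this difference has the sign $\beta$. So every inactive $i\le q$ satisfies $\beta u_i'>0$. Summing over $A_0$ and using (11) gives

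$$\sum_{i\in A_0}u_i'=\beta w+o(\eta).$$

If $x$ is low, then $\beta=1$ and $G'\ge11\eta/12-o(\eta)$. Hence $x'$ is high.

If $x$ is high, then $\beta=-1$ and $G'\le o(\eta)$. Hence $x'$ is low unless $g_i(x')\ge0$ for all $i\le q$. In that case every term of the line search equation

$$\sum_{i\in A}a_i(x)g_i(x')=0$$

is nonnegative, and no $i\le q$ is inactive. This forces

$$g_1(x')=\cdots=g_q(x')=0. \qquad (14)$$

*The event (14) is negligible.* Take $f=F_\omega$ with $\varepsilon$ small. Extend the set $X_k$ of Lemma 4 by a point on the search ray and a jet with $r\neq0$ satisfying (14). Since $q\ge2$, the resulting set has dimension at most

$$n+(k+1)N+1+(N-q)<n+(k+2)N .$$

By Lemma 3(ii), with probability one, (14) occurs only for a null set of starting points. From all other points of $U$, the run alternates between high and low points forever. By (12), $1/\eta$ increases over every two steps by an amount between two positive constants. Since $\|x-\bar x\|$ is comparable to $\eta$ on $\Omega$, the theorem follows. Q.E.D.

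Without the sign test, the same systems fail in the manner described in [2,3]. The search direction is then $\beta a$, and the argument for (11) gives $s=|\Lambda|/(2q^2+o(1))$. The derivative of $\Lambda$ along $a$ is $3q^2+o(1)$, so $\Lambda'=(-\frac12+o(1))\Lambda$. From any point near the origin with $\Lambda\neq0$, the steps thus decrease geometrically, and the limit has $g_n=1+o(1)$.

### III.3 Both Exceptions in Theorem 3 Are Needed

*The perturbation.* Take $n=3$, $\lambda=1/2$, $\mu=0$ and $f=F$. Write $w\triangleq y_1-y_2$ and $\gamma\triangleq2+3z+5t^2/2$. For $t\ne0$,

$$p_1+p_2=-\frac{2+t^2}{2t},\qquad p_1-p_2=-w,\qquad p_3=1-z,$$

$$g=(\gamma t+w,\ \gamma t-w,\ 1+2z+3t^2/2).$$

Start in the open set where $0<z<1$, $y$ is small, and $0<\gamma|t|<|w|$. The index 3 is inactive as long as $t\ne0$. For fixed $z$, the function $e$ is strongly convex in $y$ with its minimum at $y=0$, so $y$ stays small. Hence $p_1$ and $p_2$ have the sign of $-t$, and $i\le2$ is active exactly when $tg_i>0$.

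Initially just one index is active. Both $y_1$ and $y_2$ are nonzero, because $|w|>|t|$. After the step, $y\ne0$ and the corresponding $g_i$ vanishes. Thus $|w|=\gamma|t|>|t|>0$, and the other component of the gradient is $2\gamma t$, so only the other index is active. By induction, Rule D minimizes alternately in $y_1$ and $y_2$. It converges to $(0,0,z)$, where $g_3=1+2z\ne0$.

*The null set.* Take $n=3$, $\lambda=1/2$, $\mu=1$, and any $f$ within a small $\delta$ of $F$. Start near $\bar x$ on the plane $\eta=0$, at a point where exactly one of $u_1,u_2$ vanishes. By Lemma 5, such points exist, $\|x-\bar x\|=O(|G|)$ at them, and

$$\Lambda=(\tfrac12+o(1))G,\qquad u_3=(-\tfrac12+o(1))G .$$

So the only active index is the $i\le 2$ with $u_i\ne0$. As in the proof of Theorem 4, the minimizer in this variable is nearby. Since $H_{11}=H_{22}=3$ and $H_{12}=1$, it is a point of the same kind with $G'=(-\frac13+o(1))G$. Hence Rule D converges to the trap. No small perturbation removes all the exceptional starting points.

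### III.4 Redundant Sign Tests

Both exceptions disappear if signs are compared along enough directions. Let $\phi_1,\ldots,\phi_\ell\in R^n$ be a *Parseval frame*, that is, $\sum_i\phi_i\phi_i^T=I$. Call $i$ active if $(\phi_i^Tp)(\phi_i^Tg)<0$, and set

$$d\triangleq\sum_{i\ \text{active}}(\phi_i^Tp)\,\phi_i. \qquad (15)$$

The frame has the *complement property* if, whenever it is split into two parts, one part spans $R^n$. Balan, Casazza and Edidin [13] showed that this holds exactly when the numbers $|\phi_i^Tx|$ determine every $x\in R^n$ up to sign. The property requires $\ell\ge2n-1$. It holds if $\ell\ge2n-1$ and every $n$ of the vectors are independent.

**Theorem 5**

Consider Rule B with the direction (15). All limit points are stationary, for every $C^1$ system in $n$ unknowns and every starting point, if and only if the frame has the complement property.

Proof: The complement property fails exactly when there are unit vectors $v$ and $w$ with

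$$(\phi_i^Tv)(\phi_i^Tw)=0\qquad(i=1,\ldots,\ell). \qquad (16)$$

We have $g^Tp=\sum_i(\phi_i^Tg)(\phi_i^Tp)$ and $\|d\|\le\|p\|$. So (3) and the proofs of Lemma 1 and Theorem 1 hold with frame coefficients in place of components. A nonstationary limit point therefore yields (16) with $w=g/\|g\|$. This proves sufficiency.

Conversely, suppose (16) holds. Summing over $i$ gives $v^Tw=0$. Choose orthonormal coordinates $(t,z,y)$ with $t$ along $v$, $z$ along $w$, and $y\in R^{n-2}$. Let

$$f=(z,\ 1+z+t^2,\ y).$$

On the $t$-axis, for $t\ne0$,

$$p=-\frac{1+t^2}{2t}\,v,\qquad g=(1+t^2)(2tv+w).$$

By (16), every $i$ with $\phi_i^Tv\ne0$ is active, so $d=p$. Each step thus has the form $t\mapsto t-\rho^j(1+t^2)/(2t)$ for some integer $j\ge0$. These maps are at most two-to-one, so only countably many starting values can reach $t=0$. From any other value, the run stays on the axis. It is bounded because $e$ decreases, and $\|g\|\ge1$ at all its limit points. Q.E.D.

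## IV. CONCLUDING REMARKS

Near a singular Jacobian, the Gauss–Newton direction can be almost orthogonal to the gradient because large terms of the inner product cancel. The sign test of [1] prevents this cancellation, and leaves only the traps as possible false limits. For almost every overdetermined system this is enough, and it costs $n$ comparisons per step once the gradient is known. For square systems in three or more unknowns the diagonal step matrix of [1] also matters: after a small random perturbation, optimal diagonal steps avoid false convergence from almost every start, while optimal scalar steps need not.

Rule D is an idealization, since it asks for an exact minimization in several variables. Our conclusions concern stationarity, and a stationary point need not solve (1). We have not determined whether the conclusion of Theorem 3 holds for Rule L when $m=n=2$ or when $2\le m<n$.

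## Footnotes

1. The step rules of [1] are written with the unweighted norm of the residual. We use the weighted norm, for which (2) is a descent direction. The two agree when $R=I$.

2. No sign restriction is placed on the entries of $S$ in [1]. The proofs of Theorems 1–3 are unchanged if one requires $s_{ii}\ge0$.
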